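# Information Bounds in Infinitely Smooth Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast a model must be approximated by parametric submodels for its information bounds to be attained. Consider the positive densities on the circle which trigonometric polynomials of degree $m$ approximate within $O(e^{-w(m)})$, where $w$ is convex and superlinear in $\log m$. The bounds for all parameters $\int\varphi(p)$, $\varphi$ Lipschitz, can be attained at every $p$ for which $\varphi'(p)$ exists a.e. if and only if $\int^\infty w(r)r^{-2}dr=\infty$. This is the Denjoy–Carleman condition for quasianalyticity. When it fails, no estimator of $\int|p-1|$ is even $\sqrt n$ consistent at all such $p$. For general parameters no rate of approximation is enough. A closed model of densities, uniformly bounded away from $0$ and $\infty$, admits $\sqrt n$ consistent estimators of all continuously differentiable parameters if and only if it is a countable union of doubling sets.

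*Key words and phrases:* Functionals of a density, quasianalytic classes, rate of convergence, metric dimension.

## 1. Introduction.

Let $X_1,\dots,X_n$ be a sample from a density $p$ in a model $\mathbf P$. Suppose that a real parameter $\theta$ is pathwise Hellinger differentiable at $p$, with efficient influence function $\tilde l_p$. The information bound is then $\int\tilde l_p^{\,2}p$. An estimator attains it, or is *efficient at* $p$, if

$$T_n=\theta(p)+n^{-1}\sum_{i=1}^n\tilde l_p(X_i)+o_p(n^{-1/2}).\tag{1.1}$$

All our requirements on estimators are pointwise. One sequence $T_n$ has to work at each fixed $p$, and no uniformity is asked for.

Ritov and Bickel (1990), hereafter RB, showed that a finite bound need not be attainable. Their first example is $\int p^2$, and it rests on very rough densities. They also proved, under continuity and boundedness conditions, that the bound is attained on an increasing union of regular parametric models $\mathbf P_m$. They asked which conditions on $\tilde l$, and on the distance from $p$ to $\mathbf P_m$, carry this result over to densities in the closure of the union.

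For smooth parameters a modest polynomial rate of approximation suffices. Smoothness above $1/4$ is enough for $\int p^2$ (Bickel and Ritov (1988)), and for $\int\varphi(p)$ when $\varphi$ has several derivatives (Birgé and Massart (1995), Laurent (1996), Kerkyacharian and Picard (1996)). Ibragimov, Nemirovskii and Khas'minskii (1986) and Koltchinskii and Zhilova (2021) balance the Hölder smoothness of a worst case functional against the size of a Gaussian model. Chang and Kuchibhotla (2026) treat infinitely differentiable functionals.

The information bound itself requires only one derivative, and at that level less is known. Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) give minimax lower bounds for the $L_1$ norm. Their alternatives move with $n$ around a point where the norm is not differentiable. Antos, Devroye and Györfi (1999) obtain slow rates for the Bayes error at a fixed distribution, but over an unrestricted model. These results do not say whether a finite bound can fail at a fixed, infinitely smooth density.

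In Section 2 we show that it can, even when the distance to $\mathbf P_m$ is of order $\exp(-m/\log^2m)$. In Section 3 we give matching estimators. They show that the order $\exp(-m/\log m)$ suffices for every Lipschitz $\varphi$, and that the dividing line is quasianalyticity. On the other side of that line we determine the best rate for each $\varphi$, up to a factor of smaller order. In Section 4 we turn to general differentiable parameters. For densities bounded away from $0$ and $\infty$ we prove a converse to the positive result of RB: the model must be a countable union of sets of finite metric dimension.

## 2. Infinite smoothness does not make the bounds sharp.

The sample space is the circle $\mathbb T=\mathbb R/\mathbb Z$ with Lebesgue measure. Let $S_mf$ be the Fourier sum of $f$ over the frequencies $|k|<m$, and let $e_m(f)=\|f-S_mf\|_2$. The positive densities with $e_m(p)=0$ form nested regular parametric models $\mathbf P_m$.

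A *weight* is a continuous, strictly increasing function $w$ on $[1,\infty)$ such that $w(e^x)$ is convex in $x$ and $w(r)/\log r\to\infty$. Only large $r$ matter. Our model is

$$\mathbf P(w)=\{\text{continuous densities }p>0:\ e_m(p)=O(e^{-w(m)})\}.$$

All its members are infinitely differentiable. Put

$$r(t)=w^{-1}(\log 1/t),\qquad m_n=r(n^{-1/2}).$$

Thus $r(t)$ is the degree needed for accuracy $t$, while $m_n\to\infty$ and $m_n=n^{o(1)}$. The slopes of $w(e^x)$ tend to infinity, so

$$\{w(r^\lambda)-w(r)\}/\log r\to\infty\quad\text{for each }\lambda>1.\tag{2.1}$$

The parameter is

$$\theta(p)=\int\varphi(p(x))\,dx,\qquad\varphi\text{ Lipschitz on }\mathbb R.$$

Call $p$ *$\varphi$-regular* if $\varphi$ is differentiable at $p(x)$ for almost every $x$. If $\varphi\in C^1$, every density is $\varphi$-regular.

The functional $\theta$ is Lipschitz on $L_1$, and at a $\varphi$-regular $p$ its derivative in a direction $g\in L_1$ is $\int\varphi'(p)g$. It is therefore differentiable along every Hellinger differentiable path through $p$. Trigonometric perturbations generate the full tangent space, so

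$$\tilde l_p=\varphi'(p)-\int\varphi'(p)p.$$

These influence functions are uniformly bounded.

To measure their smoothness, let

$$\Delta_h^{2L}\varphi(u)=\sum_{i=0}^{2L}(-1)^i\binom{2L}{i}\varphi(u+(i-L)h).$$

Let $\omega_{2L,J}(t)$ be the supremum of $|\Delta_h^{2L}\varphi(u)|$ over $0\le h\le t$ and $u\pm Lh\in J$. For $a\ge0$ consider the condition

$$H(a):\qquad\omega_{2,J}(t)=O\big(t\,r(t)^{-a}\big)\text{ as }t\to0,\text{ for each compact interval }J\subset(0,\infty).$$

Condition $H(0)$ always holds.

**Theorem 1:** *Let $w$ be a weight with*

$$\int_1^\infty w(r)r^{-2}dr<\infty.\tag{2.2}$$

*Suppose that $H(a)$ fails for some $a<1/2$. Let $0<\gamma<1/2-a$ and $\varepsilon>0$. Then there is a set $\mathbf P_0\subset\mathbf P(w)$ of $\varphi$-regular densities, compact and of diameter at most $\varepsilon$ in the supremum norm, with the following property. For every sequence of estimators, some $p\in\mathbf P_0$ satisfies*

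$$\limsup_nP\big[\,|T_n-\theta(p)|\ge m_n^\gamma n^{-1/2}\,\big]\ge1/3.$$

For example, take $\theta(p)=\int|p-1|$, the variational distance from uniformity. Here $p$ is $\varphi$-regular when $\{p=1\}$ is a null set, and the bound is $4P[p>1]P[p<1]\le1$. Since $\Delta_t^2\varphi(1)=2t$, condition $H(a)$ fails for every $a>0$. For the Gevrey weight $w(r)=r^{1/\sigma}$, $\sigma>1$, the theorem excludes every rate $(\log n)^\beta n^{-1/2}$ with $\beta<\sigma/2$.

As in RB, we use a single prior made of infinitely many independent stages. RB make $p$ oscillate faster than the sample can resolve, which is impossible here. Instead, (2.2) allows $p$ to be almost constant on a sequence of arcs, at levels where $\varphi$ is rough. On each arc we hide many small bumps. Their heights have one of two laws with many moments in common, a device taken from Lepski, Nemirovski and Spokoiny (1999). We truncate the Fourier series of the bumps and then apply one wide cutoff. This leaves room for nearly $m_n$ of them.

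We need two lemmas. The first is the classical infinite convolution; compare Hörmander (1983, Section 1.3).

**Lemma 1:** *Assume (2.2), and let $I$ be a closed arc inside an open arc $I'$. There is a continuous $\chi$, supported in $I'$, with $0\le\chi\le1$, $\chi=1$ on $I$, and $e_m(\chi)=O(e^{-w(2m)})$.*

**Proof:** For large $j$ define $r_j$ by $w(2r_j)=j$. Then

$$\sum_j 1/r_j=\int\#\{j:r_j\le r\}\,r^{-2}dr<\infty.$$

Let $Y=\sum_{j\ge j_0}U_j$, with independent $U_j$ uniform on $[-1/r_j,1/r_j]$. In the product which gives $Ee^{2\pi ikY}$, each factor with $r_j\le|k|$ has modulus at most $1/(2\pi)<1/e$. Hence $|Ee^{2\pi ikY}|\le e^{j_0-w(2|k|)}$. Take $j_0$ large, and convolve the law of $Y$ with the indicator of an arc strictly between $I$ and $I'$. □

Let $\nu_0$ put mass $2^{1-2L}\binom{2L}{i}$ at $i-L$ for each even $i$, and let $\nu_1$ do the same for odd $i$. These are symmetric probability measures, and

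$$\int\varphi(u+h\zeta)\,(\nu_0-\nu_1)(d\zeta)=2^{1-2L}\Delta_h^{2L}\varphi(u).\tag{2.3}$$

The same identity for polynomials shows that their moments of order less than $2L$ agree.

**Lemma 2:** *Let $q$ be a positive density. Suppose that $\int v=0$ and $s=\int v^2/q\le1/n$. Then*

$$\Big\|\int(q+\zeta v)^{\otimes n}\,(\nu_0-\nu_1)(d\zeta)\Big\|_1\le C_L(ns)^L.$$

**Proof:** Divide by $q^{\otimes n}$ and multiply out. The products $\prod_{i\in A}(v/q)(x_i)$, $A\subset\{1,\dots,n\}$, are orthogonal under $q^{\otimes n}$, and those with $|A|<2L$ have coefficient zero. By Cauchy–Schwarz the square of the left side is at most $4\sum_{k\ge2L}\binom nk(L^2s)^k\le C_L^2(ns)^{2L}$. □

**Proof of Theorem 1:** Fix $\eta>0$ with $\gamma<1/2-a-2\eta$, and an integer $L>1/(2\eta)$.

*1. Levels where $\varphi$ is rough.* Marchaud's inequality (DeVore and Lorentz (1993), Chapter 2, §8) states that

$$\omega_{2,J}(t)\le C_{L,J}\,t^2\Big\{\sup_J|\varphi|+\int_t^{|J|}\omega_{2L,J}(y)y^{-3}dy\Big\}.$$

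Because the slopes of $w(e^x)$ tend to infinity, $y^{1/2}r(y)^a$ is increasing near $0$. So $r(y)^{-a}\le(y/t)^{1/2}r(t)^{-a}$ for small $y\ge t$. It follows that a bound $O(t\,r(t)^{-a})$ for $\omega_{2L,J}$ implies the same bound for $\omega_{2,J}$.

Since $H(a)$ fails, there is therefore a sequence of triples $(t,u,h)$, with $t\to0$, $u\to u_*\in(0,\infty)$ and $0<h\le t$, such that

$$|\Delta_h^{2L}\varphi(u)|=\max_{0\le h'\le t}|\Delta_{h'}^{2L}\varphi(u)|\ge t\,r(t)^{-a}.\tag{2.4}$$

*2. The prior.* Let $B$ be the Banach space of continuous functions with finite norm

$$\|f\|_B=\|f\|_\infty+\sup_{k\ge1}e^{w(k)}e_k(f).$$

A linear combination of the constant $1$ and a cutoff of small support from Lemma 1 gives a positive density $p_0\in B$ equal to $u_*$ on an arc. Inside that arc take disjoint open arcs $I_j'$ converging to a point $x_0$. Take closed arcs $I_j\subset I_j'$ of positive length, with corresponding cutoffs $\chi_j$.

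The set $O=\mathbb T\setminus(\{x_0\}\cup\bigcup_jI_j)$ is open. A sum of countably many cutoffs, with small positive coefficients, gives after normalization a density $\psi\in B$ with $\{\psi>0\}=O$. Write $F^\circ=F-\psi\int F$. This operation is bounded on $B$, $L_1$ and $L_2$.

Fix a smooth $b$, compactly supported in $(0,1)$, with $0\le b\le1$ and $b=1$ on an interval of length $3/4$. Stage $j$ uses one triple $(t,u,h)=(t_j,u_j,h_j)$ from (2.4). Put

$$r=r(t),\qquad m=\lfloor r^{1-\eta}\rfloor,\qquad D=\lfloor r^{1-2\eta}\rfloor,\qquad n=n_j=\lfloor r^{1-4\eta}t^{-2}\rfloor.$$

Divide $I_j$ into $D$ equal arcs, and let $b_1,\dots,b_D$ be copies of $b$ rescaled horizontally to these arcs.

Let $\alpha_j$ be $0$ or $1$ with equal probabilities. Given $\alpha_j$, draw $\zeta_1,\dots,\zeta_D$ independently from $\nu_{\alpha_j}$. Independently, let $\xi_j$ be uniform on $[0,t/r]$. Set

$$f=\sum_{l=1}^D\zeta_lb_l,\qquad G_j=hS_mf.$$

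The stages are independent, and the prior $\pi$ is the law of

$$p=p_0+\sum_{j\ge1}\big[\chi_j\,(u_j-u_*+\xi_j+G_j)\big]^\circ.\tag{2.5}$$

In Steps 3–5, $j$ is fixed and limits are taken as its triple moves along the sequence (2.4). Constants may depend on $j$, but not on any of the triples or random variables.

*3. The densities lie in the model.* For every integer $A\ge1$, the $k$th Fourier coefficient of $f$ is at most $C_A(D/|k|)^A$ in modulus. Since $D/m\sim r^{-\eta}$, a large $A$ gives, eventually,

$$\|G_j-hf\|_\infty\le t/r,\qquad\|G_j\|_\infty\le Ct.\tag{2.6}$$

For $k\le2m$, (2.1) yields

$$e^{w(k)}e_k(\chi_jG_j)\le Ce^{w(2m)-w(r)}\to0.$$

For $k>2m$, the product $G_jS_{k-m}\chi_j$ has degree less than $k$. Hence

$$e_k(\chi_jG_j)\le\|G_j\|_\infty\,e_{k-m}(\chi_j)\le Cte^{-w(k)}.$$

Thus the $j$th summand in (2.5) tends to $0$ in $B$, uniformly over $\xi_j$ and $\zeta\in[-L,L]^D$. We require its norm to be at most $2^{-j-1}\min(\varepsilon,\min p_0)$. Then $p\in\mathbf P(w)$, $p\ge\frac12\min p_0$ and $\|p-p_0\|_\infty\le\varepsilon/2$. This remains true if some $\zeta_l$ is replaced by $0$.

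*4. The parameter reveals $\alpha_j$.* Condition on $\xi_j$ and on all the other stages. Then $p=q+(\chi_jG_j)^\circ$, where $q$ is fixed and equals $u+\xi_j$ on $I_j$. By (2.6) and the Lipschitz property,

$$\theta(p)=\int_{I_j^c}\varphi(q)+\frac{|I_j|}{D}\sum_{l=1}^D\int_0^1\varphi(u+h\zeta_lb(y))\,dy+O\Big(t\Big|\int f\Big|+\frac tr\Big).$$

Let $\theta_\alpha$ be the mean of the first two terms given $\alpha_j=\alpha$. The $\zeta_l$ are then independent, bounded and centered. So the second term has variance $O(t^2/D)$, and $E(\int f)^2=O(1/D)$. Consequently

$$E[(\theta(p)-\theta_\alpha)^2\mid\alpha_j=\alpha]\le Ct^2/D=o(t^2r^{-2a}).\tag{2.7}$$

On the other hand, by (2.3),

$$|\theta_0-\theta_1|=2^{1-2L}|I_j|\,\Big|\int_0^1\Delta_{hb(y)}^{2L}\varphi(u)\,dy\Big|\ge4^{-L}|I_j|\,t\,r^{-a}.\tag{2.8}$$

For the inequality, note that the integrand equals $\Delta_h^{2L}\varphi(u)$ on an interval of length $3/4$. By (2.4) it is no larger in modulus anywhere else.

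*5. The sample does not reveal $\alpha_j$.* Keep the same conditioning. The density $p$ is affine in $\zeta_l$, with coefficient $v_l=h(\chi_jS_mb_l)^\circ$. We have $\int v_l=0$ and

$$n\|v_l\|_2^2\le Cnt^2/D\le Cr^{-2\eta}.$$

Change the laws of $\zeta_1,\dots,\zeta_D$ from $\nu_0$ to $\nu_1$ one at a time, applying Lemma 2 with the other coordinates fixed. The laws of $(X_1,\dots,X_n)$ given $\alpha_j=0$ and $\alpha_j=1$ then differ in $L_1$ by at most

$$CDr^{-2\eta L}\to0.\tag{2.9}$$

Also $w(m_n)=\frac12\log n\le w(r)+\frac12\log r$, so $m_n\le r^{1+o(1)}$ by (2.1). Since $n^{1/2}tr^{-a}\sim r^{1/2-a-2\eta}$, we obtain $m_n^\gamma n^{-1/2}=o(tr^{-a})$.

Guess $\alpha_j$ by choosing the $\theta_\alpha$ nearer to $T_n$. By (2.9) the guess is wrong with probability at least $\frac12-o(1)$. By (2.7) and (2.8), the probability that it is wrong while $|T_n-\theta(p)|<m_n^\gamma n^{-1/2}$ is $o(1)$. Both estimates are uniform in $T_n$ and in the conditioning variables. We can therefore choose the $j$th triple so that $n_j\ge j$ and

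$$\inf_T\int P\big[\,|T_{n_j}-\theta(p)|\ge m_{n_j}^\gamma n_j^{-1/2}\,\big]\,\pi(dp)\ge\frac12-\frac1j.\tag{2.10}$$

*6. Conclusion.* The coefficient of $\xi_j$ in $p(x)$ is $\chi_j(x)-\psi(x)\int\chi_j$. For each $x\ne x_0$ it is nonzero for some $j$, so $p(x)$ has an absolutely continuous law. Since $\varphi$ is differentiable almost everywhere, Fubini's theorem shows that $\pi$-almost every $p$ is $\varphi$-regular.

Choose a compact set $\mathbf P_0$ of $\varphi$-regular densities of the form (2.5), with $\pi(\mathbf P_0)>5/6$. Restrict the integral in (2.10) to $\mathbf P_0$ and apply Fatou's lemma for upper limits. The theorem follows. □

## 3. Validity of the bounds for integral functionals.

Neither (2.2) nor the exponent in Theorem 1 can be improved.

**Theorem 2:** *Let $\varphi$ be Lipschitz.*

*a) There is an estimator, not depending on $w$, which is efficient at every $\varphi$-regular $p\in\mathbf P(w)$ whenever the weight $w$ satisfies*

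$$\int_1^\infty w(r)r^{-2}dr=\infty.\tag{3.1}$$

*Under (3.1) every nonuniform member of $\mathbf P(w)$ is $\varphi$-regular.*

*b) Let $w$ be any weight, and suppose $H(a)$ holds. There is an estimator such that, for every $\varphi$-regular $p\in\mathbf P(w)$ and every $\gamma>1/2-a$,*

$$T_n=\theta(p)+n^{-1}\sum_{i=1}^n\tilde l_p(X_i)+o_p(n^{-1/2})+O_p(m_n^\gamma n^{-1/2}).$$

*It is efficient at each such $p$ if $a>1/2$.*

Under (2.2), let $a^*$ be the supremum of the $a$ for which $H(a)$ holds. If $a^*>1/2$ the bound is attained. If $a^*<1/2$, the rate $m_n^\gamma n^{-1/2}$ is achievable for $\gamma>1/2-a^*$ and not for $\gamma<1/2-a^*$.

For $w(r)=r^{1/\sigma}$ the critical size of $\omega_{2,J}(t)$ is thus $t(\log1/t)^{-\sigma/2}$. As $\sigma\downarrow1$ it tends to $t(\log1/t)^{-1/2}$. Yet at $\sigma=1$ no condition beyond the Lipschitz property is needed.

We use the one step estimator with sample splitting, as in Bickel (1982) and Klaassen (1987). Let $K$ be a smooth even density supported in $[-1,1]$, and put $\varphi_t(u)=\int\varphi(u-ty)K(y)\,dy$. Compute $\hat p$ from one half of the sample. With $\mathbb P'$ the empirical measure of the other half, form

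$$\int\varphi_t(\hat p)+\int\varphi_t'(\hat p)\,d\mathbb P'-\int\varphi_t'(\hat p)\hat p.$$

Exchange the halves and average to obtain $T_n$. Suppose that

$$\|\varphi_t'(\hat p)-\varphi'(p)\|_2\to0\quad\text{in probability}.\tag{3.2}$$

Chebyshev's inequality, applied conditionally on $\hat p$, then gives (1.1) apart from the average of the two remainders

$$R=\int\{\varphi_t(\hat p)+\varphi_t'(\hat p)(p-\hat p)-\varphi(p)\}.\tag{3.3}$$

When $\varphi$ has a single kink, remainders of this kind are usually controlled by a margin condition; see Luedtke and van der Laan (2016). A general Lipschitz $\varphi$ can be rough at every level, so we rely on cancellation in the integral.

**Lemma 3:** *Let $p$ be smooth, and let $p'$ have finitely many zeros, each of order at most $\kappa$. There are $C,\delta_0>0$, depending only on $p$, such that*

$$\Big|\int\{g(q)+g'(q)(p-q)-g(p)\}\Big|\le C\delta^{1+1/(4\kappa)}$$

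*whenever $g\in C^2(\mathbb R)$, $|g'|\le1$ and $\delta=\|q-p\|_{C^2}\le\delta_0$.*

**Proof:** Let $U$ be the set of points within $\delta^{1/(4\kappa)}$ of a zero of $p'$. The integrand is at most $2\delta$ in modulus, so the integral over $U$ has the stated order.

Put $v=q-p$ and $p_s=p+sv$. The integrand equals $-\int_0^1s\,g''(p_s)v^2ds$. The complement of $U$ consists of a bounded number of arcs, on which $|p_s'|\ge c\delta^{1/4}$ if $\delta_0$ is small. On each arc, integration by parts gives

$$\int g''(p_s)v^2=\Big[g'(p_s)\frac{v^2}{p_s'}\Big]-\int g'(p_s)\Big\{\frac{2vv'}{p_s'}-\frac{v^2p_s''}{(p_s')^2}\Big\}=O(\delta^{3/2}).\qquad\square$$

**Proof of Theorem 2:** a) We use the Denjoy–Carleman theorem in the following form (Rudin (1987), Theorem 19.11). Let $M_j$ be a positive log-convex sequence with

$$\int_1^\infty r^{-2}\log\sup_j(r^j/M_j)\,dr=\infty.$$

If $\|f^{(j)}\|_\infty\le CA^jM_j$ for all $j$, and $f$ vanishes to infinite order at a point, then $f=0$.

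Take $M_j=\sup_{y\ge1}y^{j+2}e^{-w(y)}$. The Fourier series of $p\in\mathbf P(w)$ gives $\|p^{(j)}\|_\infty\le C(2\pi)^jM_j$. For large $r$, let $s$ be a slope of $w(e^x)$ at $x=\log r$, and let $j=\lfloor s\rfloor-2$. Convexity gives $M_j\le r^se^{-w(r)}$, so $r^j/M_j\ge r^{-3}e^{w(r)}$. Hence the theorem applies under (3.1).

If $p$ is not uniform, all zeros of $p'$ therefore have finite order, and there are finitely many of them. A change of variables on the arcs between them shows that $p$ is $\varphi$-regular.

Now take $t=1/n$ and $\tau=n^{-1/2}\log n$. Let $c_k$ be the Fourier coefficients of $p$, and $\hat c_k$ their empirical versions. Put

$$\hat p(x)=1+\sum_{0<|k|\le n}\hat c_k\,1[|\hat c_k|>2\tau]\,e^{2\pi ikx}.$$

By Hoeffding's inequality, $\max_{|k|\le n}|\hat c_k-c_k|\le\tau$ with probability tending to $1$. On this event, for large $n$, the error in the $k$th coefficient is at most $3\min(\tau,|c_k|)\le3\tau^{1-\eta}|c_k|^\eta$, for every $k$ and $0<\eta<1$. Thus for every infinitely differentiable $p$,

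$$\|\hat p-p\|_{C^2}=O_p(n^{-1/2+\eta})\quad\text{for all }\eta>0.\tag{3.4}$$

If $p$ is uniform, then with probability tending to $1$ we have $\hat p=1$ and $T_n=\theta(p)+O(1/n)$. Otherwise Lemma 3, (3.4) and $\|\varphi_t-\varphi\|_\infty=O(1/n)$ give $R=o_p(n^{-1/2})$.

It remains to check (3.2) for nonuniform $p$. Let $I$ be a closed arc on which $|p'|\ge2c>0$. Let $J$ be a compact interval whose interior contains the range of $p$. With probability tending to $1$, a change of variables gives, for any continuous $g$,

$$\int_I|\varphi_t'(\hat p)-\varphi'(p)|\le c^{-1}\int_J\big(|\varphi_t'-g|+|g-\varphi'|\big)+\int_I|g(\hat p)-g(p)|.$$

Now $\varphi_t'\to\varphi'$ in $L_1(J)$, and $g$ can be taken arbitrarily close to $\varphi'$ in $L_1(J)$. So the left side tends to $0$ in probability. Finitely many such arcs cover all but an arbitrarily small part of $\mathbb T$, and the integrand is bounded. This proves (3.2).

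b) Let $\hat p$ be the empirical Fourier sum over $|k|<\lceil m_n\rceil$, and let $t=(m_n/n)^{1/2}$. Then $E\|\hat p-p\|_2^2=O(t^2)$. Since $m_n=n^{o(1)}$, also $\|\hat p-p\|_\infty\to0$ in probability.

Let $J\subset(0,\infty)$ be a compact interval whose interior contains the range of $p$. By the symmetry of $K$,

$$\varphi_t(u)-\varphi(u)=\frac12\int K(y)\Delta_{ty}^2\varphi(u)\,dy,\qquad\varphi_t''(u)=\frac1{2t^2}\int K''(y)\Delta_{ty}^2\varphi(u)\,dy.$$

Taylor's formula therefore gives, with probability tending to $1$,

$$|R|\le C\omega_{2,J}(t)\{1+t^{-2}\|\hat p-p\|_2^2\}=O_p(t\,r(t)^{-a}).$$

We have $w(r(t))=w(m_n)-\frac12\log m_n$, so $r(t)\ge m_n^{1-o(1)}$ by (2.1). Hence $R=O_p(m_n^\gamma n^{-1/2})$.

Finally, $\varphi_t'(v)=t^{-1}\int K'(y)\varphi(v-ty)\,dy$. If $\varphi$ is differentiable at $u$, this tends to $\varphi'(u)$ uniformly over $|v-u|\le At$, for each fixed $A$. The set $\{|\hat p-p|>At\}$ has expected measure at most $C/A^2$. Apply bounded convergence off this set and let $A\to\infty$ to obtain (3.2). □

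The two theorems yield two exact criteria.

**Corollary 1:** *For a weight $w$ the following are equivalent.*

*i) Condition (3.1) holds.*

*ii) For each Lipschitz $\varphi$, some estimator is efficient at every $\varphi$-regular $p\in\mathbf P(w)$.*

*iii) Some estimator of $\int|p-1|$ is $\sqrt n$ consistent at every $p\in\mathbf P(w)$ for which $\{p=1\}$ is null.*

*iv) For each convex Lipschitz $\varphi\in C^1$, some estimator is $\sqrt n$ consistent at every $p\in\mathbf P(w)$.*

**Proof:** Only the implication from iv) to i) remains to be shown. Let $\varphi'(1+y)=\operatorname{sgn}(y)/\log r(|y|)$ for small $y\ne0$. Extend $\varphi'$ continuously, with $\varphi'(1)=0$ and with constant values on each side of this neighbourhood. Then $\varphi$ is convex, Lipschitz and $C^1$. By (2.1), $r(t/2)\le r(t)^2$ for small $t$, so $\Delta_t^2\varphi(1)\ge t/(2\log r(t))$. Thus $H(1/4)$ fails, and under (2.2) Theorem 1 applies. □

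**Corollary 2:** *Let $\varphi$ be Lipschitz, and let the model consist of all positive $C^\infty$ densities on $\mathbb T$. Suppose that on each compact subinterval of $(0,\infty)$, $\varphi$ has a derivative satisfying a Hölder condition of some positive order. Then some estimator is efficient everywhere. Otherwise no estimator is $\sqrt n$ consistent at every $\varphi$-regular density.*

**Proof:** Under the Hölder condition, (3.4) gives both (3.2) and $R=o_p(n^{-1/2})$ for the estimator of Theorem 2a).

Suppose the condition fails on $J$. For $0<\beta<1$, the bound $\omega_{2,J}(t)=O(t^{1+\beta})$ would imply that $\varphi'$ is Hölder of order $\beta$ on $J$ (DeVore and Lorentz (1993), Chapter 2, §9). So for each $i$ there are arbitrarily small $t_i$ with $\omega_{2,J}(t_i)\ge t_i^{1+1/(8i)}$.

Start from $y_0=0$ and $w(1)=0$, and let $w(e^y)$ have slope $i$ on $[y_{i-1},y_i]$. Here $y_i$ is determined by $w(e^{y_i})=\log1/t_i$, and $t_i$ is taken so small that $y_i\ge y_{i-1}+1$. Then $w$ is a weight with $w(r)=O(\log^2r)$, so (2.2) holds. Moreover $r(t_i)\ge t_i^{-1/i}$, whence $\omega_{2,J}(t_i)\ge t_i\,r(t_i)^{-1/8}$. Thus $H(1/4)$ fails, and Theorem 1 applies. □

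## 4. The models on which all the bounds are valid.

Theorem 2a) uses the special form of the parameter. We now drop that form, along with all smoothness of the densities.

Write $\|\cdot\|$ for the norm of $L_2(\mathbb T)$, and consider densities with

$$M^{-1}\le p\le M.\tag{4.1}$$

For these the $L_2$ and Hellinger distances are equivalent, and Hellinger differentiable paths are $L_2$ differentiable.

A set is *doubling* if there is an $N$ such that, for every $\varepsilon>0$, each subset whose mutual distances lie in $[\varepsilon,4\varepsilon]$ has at most $N$ points. This is the usual notion of finite metric dimension. A regular parametric model is locally a bi-Lipschitz image of a Euclidean ball. Hence the unions considered by RB, when they satisfy (4.1), are countable unions of doubling sets.

**Theorem 3:** *Let $\mathbf P$ be a countable union of $L_2$ closed sets of densities satisfying (4.1). The following are equivalent.*

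*i) $\mathbf P$ is a countable union of doubling sets.*

*ii) Whenever $p\mapsto\tilde l_p\in L_2$ is continuous on $\mathbf P$, $\int\tilde l_p\,p=0$, and*

$$\theta(q)=\theta(p)+\int\tilde l_p\,q+o(\|q-p\|)\quad\text{as }q\to p\text{ in }\mathbf P,\text{ for each }p\in\mathbf P,$$

*some estimator satisfies (1.1) at every $p\in\mathbf P$.*

*iii) Every continuously Fréchet differentiable $\theta:L_2\to\mathbb R$ has an estimator which is $\sqrt n$ consistent at every $p\in\mathbf P$.*

The positive part combines the model selection step of RB with a theorem of Le Cam (1973) and Birgé (1983). That theorem states that on a set which is doubling for the Hellinger distance, the density can be estimated with squared Hellinger risk $O(1/n)$. For the converse we place signed bumps on separated sets, in the manner of Ibragimov, Nemirovskii and Khas'minskii (1986), and repeat the construction along a tree.

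**Proof:** *i) implies ii).* Write $\mathbf P=\bigcup_jA_j$ with $A_j$ doubling. The closures $\bar A_j$ are doubling and compact.

Using half the sample, select the first $j$ for which the empirical distribution is within $n^{-1/4}$ of $A_j$ in Kolmogorov distance, or $j=1$ if there is none. With probability tending to $1$ this is the first $j$ with $p\in\bar A_j$, since by compactness the earlier sets are at positive Kolmogorov distance from $p$. Apply the Le Cam–Birgé estimator on $\bar A_j$, and move it by at most $1/n$ into a countable dense subset of $A_j$. This gives $\hat p\in\mathbf P$ with $\|\hat p-p\|=O_p(n^{-1/2})$.

The estimate $\theta(\hat p)+\int\tilde l_{\hat p}\,d\mathbb P'$ differs from $\theta(p)$ by

$$\int\tilde l_{\hat p}\,d(\mathbb P'-P)+\int(\tilde l_p-\tilde l_{\hat p})(\hat p-p)+o(\|\hat p-p\|).$$

By the continuity of $\tilde l$ this is $\int\tilde l_p\,d\mathbb P'+o_p(n^{-1/2})$. Exchange the halves and average.

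*ii) implies iii).* Take $\tilde l_p=\nabla\theta(p)-\int\nabla\theta(p)\,p$.

*iii) implies i).* Suppose i) fails. Then some closed $F\subset\mathbf P$ is not a countable union of doubling sets. Delete from $F$ all relatively open subsets which are such unions. By separability the deleted set is again such a union. What remains is a nonempty closed set $F_0$, no nonempty relatively open subset of which is doubling.

We construct a tree whose nodes $v$ have centers $p_v\in F_0$ and radii $\delta_v$. The root has depth $1$, an arbitrary center, and radius $1/2$. For each depth $j$ fix an even integer

$$N_j\ge j^2\exp\{16M(16^j+1)\}.$$

Given $v$ at depth $j$, choose $N_j$ points $p_c\in F_0$ within $\delta_v$ of $p_v$, whose mutual distances lie in $[\varepsilon_v,4\varepsilon_v]$ for some $\varepsilon_v>0$. These are the centers of the children $c$ of $v$. Necessarily $\varepsilon_v\le2\delta_v\le1$. Put

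$$n_v=\lceil16^j\varepsilon_v^{-2}\rceil,\qquad\delta_c=(jn_v)^{-1}\le\varepsilon_v/16.$$

Pair the children, and give the members of each pair opposite signs $s_c$, independently and at random. Let $q$ be one of the $p_c$, and write $n=n_v$. By Cauchy–Schwarz and (4.1),

$$E\Big\|N_j^{-1}\sum_cs_c\,p_c^{\otimes n}\Big\|_1^2\le N_j^{-2}\sum_c\Big(\int p_c^2/q\Big)^n\le N_j^{-1}(1+16M\varepsilon_v^2)^n\le j^{-2}.\tag{4.2}$$

Fix signs for which the norm in (4.2) is at most $1/j$.

Let $g$ be a smooth function equal to $1$ on $[0,1/16]$ and to $0$ on $[1/9,\infty)$. For $f\in L_2$ define

$$\theta(f)=\sum_{j\ge1}2^{-j}\sum_{\operatorname{depth}(v)=j}\ \sum_{c\text{ child of }v}\varepsilon_vs_c\,g\big(\|f-p_c\|^2/\varepsilon_v^2\big).$$

The closed balls with center $p_v$ and radius $2\delta_v$ are nested along branches and disjoint at each depth. The bumps belonging to the children of $v$ have disjoint supports inside the ball of $v$. So the $j$th term is $C^1$ with derivative of norm at most $C2^{-j}$, and $\theta$ is continuously differentiable on $L_2$.

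Descend the tree by choosing children uniformly at random, and call the nodes $v_1,v_2,\dots$. Their centers converge to a density $p\in F_0$, at which

$$\theta(p)=\sum_{j\ge1}2^{-j}\varepsilon_{v_j}s_{v_{j+1}}.$$

Condition on $v_j=v$, and let $n=n_v$. The terms before the $j$th are known, and those after it total at most $2^{-j}\varepsilon_v/8$ in modulus. An estimate with error less than $2^{-j-1}\varepsilon_v$ therefore determines $s_{v_{j+1}}$.

However, $\|p^{\otimes n}-p_{v_{j+1}}^{\otimes n}\|_1\le2n\delta_{v_{j+1}}=2/j$. Together with (4.2), this shows that the laws of the sample under the two signs differ in $L_1$ by at most $6/j$. Since $2^{-j-1}\varepsilon_v\ge2^{j-1}n^{-1/2}$, every estimator satisfies

$$n^{1/2}|T_n-\theta(p)|\ge2^{j-1}\quad\text{at }n=n_{v_j}$$

with probability at least $\frac12-O(1/j)$, averaged over the branch. By Fatou's lemma there is a branch along which the upper limit of these probabilities is at least $1/2$. At its limit $p$ the estimator is not $\sqrt n$ consistent. □

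**Corollary 3:** *A closed convex model satisfying (4.1) has the properties of Theorem 3 if and only if it is finite dimensional. In particular, for any positive numbers $\delta_m$, however small, the model*

$$\{p:\ 1/2\le p\le2,\ e_m(p)\le\delta_m\text{ for all }m\}$$

*carries a continuously differentiable parameter with no estimator that is $\sqrt n$ consistent everywhere.*

**Proof:** Finite dimensional sets are doubling. Conversely, under i) Baire's theorem gives a nonempty relatively open doubling subset of $\mathbf P$. By convexity and boundedness it contains a homothetic copy of $\mathbf P$, so $\mathbf P$ is doubling. But an infinite dimensional convex set contains Euclidean balls of every dimension, and hence arbitrarily large equidistant sets. The displayed model contains $1+c\cos2\pi kx$ for every $k$ and sufficiently small $c$, so it is infinite dimensional. □

**Note:** 1) Under (2.2) we have not decided whether the bound is attained when $a^*=1/2$. For $a^*<1/2$ our upper and lower rates differ by a factor $m_n^{o(1)}$.

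2) The proof of Theorem 2a) gives efficiency at every positive smooth density whose derivative has no zero of infinite order. The failure in Theorem 1 is thus caused by densities with flat points, which quasianalyticity excludes.

3) The upper limit in Theorem 1 cannot be replaced by a lower limit. Since $\sum n^{-1/2}=\infty$, a nonrandom sequence can pass within $n^{-1/2}$ of every real number infinitely often.

## References

Antos, A., Devroye, L. and Györfi, L. (1999). Lower bounds for Bayes error estimation. *IEEE Trans. Pattern Anal. Mach. Intell.*, **21**, 643–645.

Bickel, P.J. (1982). On adaptive estimation. *Ann. Statist.*, **10**, 647–671.

Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, **50**, 381–393.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. verw. Gebiete*, **65**, 181–237.

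Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.*, **23**, 11–29.

Cai, T.T. and Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, **39**, 1012–1041.

Chang, W. and Kuchibhotla, A.K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

DeVore, R.A. and Lorentz, G.G. (1993). *Constructive Approximation*. Springer.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Ibragimov, I.A., Nemirovskii, A.S. and Khas'minskii, R.Z. (1986). Some problems on nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.*, **31**, 391–406.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, **24**, 485–507.

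Klaassen, C.A.J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.*, **15**, 1548–1562.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, **57**, 351–386.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.*, **24**, 659–681.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, **1**, 38–53.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, **113**, 221–253.

Luedtke, A.R. and van der Laan, M.J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.*, **44**, 713–742.

Ritov, Y. and Bickel, P.J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.*, **18**, 925–938. Also Technical Report 116, Department of Statistics, University of California, Berkeley.

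Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.
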